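# THE FASTICA ALGORITHM NEEDS THE FEWEST PASSES: SHARP ITERATION BOUNDS FOR MANY-SOURCE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence analyses of FastICA describe how quickly it extracts a source, but not whether another procedure could be quicker. This paper answers that question for all algorithms that access the data through a bounded number of matrix-vector products per pass, with arbitrary nonlinearities, memory and computation. Consider $N=m^\alpha$ snapshots of an orthogonal mixture of $m$ identically distributed bounded sources in arbitrarily weak Gaussian noise. For noninteger $\alpha$, let $D$ be the largest integer below $\alpha$ for which the source cumulant of order $D+1$ is nonzero. If $D\ge2$, we prove that extracting one source takes exactly $\log_D\log m+O(1)$ passes. For symmetric sources with nonzero kurtosis and $3<\alpha<5$, kurtosis-based FastICA is therefore optimal up to an additive constant. For $\alpha<3$, every algorithm needs exponentially more passes. For the kurtosis contrast with infinite data, we locate the exact threshold, $3^T=\frac12\log m$, and show that FastICA trails it by at most one iteration.

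## 1. INTRODUCTION

FastICA [1] is a standard tool for independent component analysis (ICA), largely because it needs so few iterations. Douglas [2] studied its kurtosis-based version under a random initial direction. For two sources, he showed that the average inter-channel interference (ICI) obeys the "(1/3)rd Rule," falling by a factor of three per iteration. The reason is that $t$ iterations raise the combined system coefficients to the power $3^t$. The rule was extended to any fixed number of sources in [3].

Several ways to go faster have been proposed, including higher-order cumulants [4] and exact line search [5]. In high dimensions, doubly logarithmic iteration counts are known for the related tensor power method [6, 7], and the sample requirements of ICA are studied in [8, 9]. Lower bounds covering all adaptive matrix-vector algorithms are known for principal component analysis [10], which is the closest precedent for this work. Related bounds treat first-order methods run for a fixed number of iterations [11], and memory-limited searches for a single non-Gaussian direction [12].

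None of these results decides the following question: *can any algorithm extract a source in substantially fewer passes than FastICA?* We show that the growth of degree seen in [2] is a limit on all algorithms. Our results are:

1. A lower bound on the number of passes for every algorithm operating on a finite data record (Theorem 1, the main result).
2. A many-source form of the (1/3)rd Rule, and a finite-data upper bound that matches Theorem 1 up to an additive constant (Theorems 2 and 3).
3. The exact threshold for the kurtosis contrast with infinite data (Theorem 4).

We now fix the model. The $m\times N$ data matrix is $X=AS$, with columns $x(n)$, where $N=\lfloor m^\alpha\rfloor$ and $\alpha\ge1$ is fixed. Prewhitening is taken to be exact, so $A$ is orthogonal. The entries of $S$ are independent copies of

$$s=\sigma(\xi+z). \tag{1}$$

Here $\xi$ is bounded with zero mean, $z$ is an independent standard Gaussian, and $\sigma$ normalizes the variance. Equivalently, bounded sources are observed in white Gaussian noise, at any fixed signal-to-noise ratio. With $\kappa_j$ the $j$th cumulant of $s$, define

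$$D=\max\{j\in\mathbb N:\ j\le\alpha,\ \kappa_{j+1}\ne0\}. \tag{2}$$

Since $\kappa_2=1$, we have $D\geq 1$.

In a *pass of width $k$*, an algorithm submits $k$ vectors $w\in\mathbb R^m$ and receives $X^Tw$ for each. It then submits $k$ vectors $u\in\mathbb R^N$ and receives $Xu$ for each. Its choices are arbitrary measurable functions of a random seed and of everything received so far. It may know the source distribution. The FastICA update

$$y=X^Tw_t,\qquad w_{t+1}\propto\frac1N\sum_{n}\big[\varphi(y_n)\,x(n)-\varphi'(y_n)\,w_t\big] \tag{3}$$

is a pass of width one, and $\varphi(y)=y^3$ gives the kurtosis-based version. The model also covers data-dependent nonlinearities, momentum, line search and single-unit quasi-Newton methods.

After $T$ passes the algorithm returns a unit vector $w$. With $c=A^Tw$, its error is

$$ICI=\frac{|c|^2}{\max_i c_i^2}-1. \tag{4}$$

Throughout, $|\cdot|$ is the Euclidean norm, $L=\log m$ is the natural logarithm, and limits are taken as $m\to\infty$. Constants $C$ may change from line to line but do not depend on $m$, $k$, $T$ or the algorithm. A random guess has an ICI of about $m/(2L)$.

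## 2. STUDYING ALL ALGORITHMS UNDER A UNIFORM PRIOR

The uniform prior in [2] expresses ignorance of the mixing matrix. We accordingly take $A$ to be Haar distributed and independent of $S$. Lower bounds under this prior also hold in the worst case. Our upper bounds hold for every orthogonal $A$.

Let $G_1,G_2,\dots$ be independent $m\times k$ standard Gaussian matrices, with $G_t$ revealed at the start of pass $t$. A *span algorithm* operates on $S$ directly, subject to one restriction. Each $m$-vector that it submits in pass $t$ lies in the span of the columns of $G_1,\dots,G_t$ and the $m$-vectors received earlier. Its output counts as a submission in pass $T+1$. The following reduction is in the spirit of the block Krylov reduction of [13].

**Lemma 1:** *For every algorithm there is a span algorithm, with the same $T$ and $k$, whose output has the law of $c$.*

*Proof:* Simulate the algorithm while generating $A$ only as needed. Maintain a subspace $V$, initially zero, together with the restriction of $A$ to $V$. Given $S$ and the history, $A$ is uniform among the orthogonal extensions of this restriction.

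To convert a response $r$ into $Ar$, we need the image of the normalized component of $r$ orthogonal to $V$. Draw it uniformly from the unit sphere of $(AV)^\perp$.

To convert a submission $w$ into $A^Tw$, we need the preimage of the normalized component of $w$ orthogonal to $AV$. This is uniform on the unit sphere of $V^\perp$. Generate it by projecting an unused column of $G_t$ onto $V^\perp$ and normalizing.

In either case, add the new direction, if there is one, to $V$. Invariance of Haar measure preserves the stated conditional law, and $V$ stays inside the permitted span. ∎

We also need a classical estimate. Let $\psi(x)$ be the vector of orthonormal Hermite polynomials of total degree at most $d$ on $\mathbb R^K$, and let $g$ be a standard Gaussian vector.

**Lemma 2:** *If $\deg q\le d$, then $q(x)^2\le|\psi(x)|^2E\{q(g)^2\}$. For $0<r<1$,*

$$|\psi(x)|^2\le r^{-d}(1-r^2)^{-K/2}\exp\Big(\frac{r|x|^2}{1+r}\Big). \tag{5}$$

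*Proof:* The first claim is the Cauchy-Schwarz inequality. For the second, Mehler's formula [14] gives
$$\sum_\beta r^{\deg\psi_\beta}\psi_\beta(x)^2=(1-r^2)^{-K/2}e^{r|x|^2/(1+r)},$$
where the sum is over all degrees. Keep the terms of degree at most $d$. ∎

## 3. THE MINIMUM NUMBER OF PASSES FOR FINITE DATA RECORDS

**Theorem 1:** *Fix the law (1), $\alpha\ge1$ and $\delta>0$. There is $\epsilon_0>0$ such that any algorithm making $T$ passes of width $k$, with*

$$\Lambda_T:=\sum_{j=0}^TD^{T-j}\log\big(2k(j+1)\big)\le\epsilon_0L, \tag{6}$$

*has $ICI\ge m^{1-\delta}-1$ with probability $1-o(1)$. The $o(1)$ is uniform in $T$, $k$ and the algorithm.*

*Proof:* We show that a pass applies a polynomial of degree at most $D$ to the coefficients of each source and adds noise. We then show that no polynomial of low degree in that noise can single out one source.

Put $p=\lfloor\alpha\rfloor$. We may assume $3\delta\le1-\alpha/(p+1)$ and $\epsilon_0\le\delta$, so that $2k(T+1)\le m^\delta$. Rescale the data so that $S=\Xi+Z$, where $Z$ is standard Gaussian. The entries of $\Xi$ have law $\mu$, supported in $[-b,b]$, with cumulants $\gamma_j$. For $j\ge3$, $\gamma_j$ vanishes exactly when $\kappa_j$ does.

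*Step 1: Reduction to fresh noise.* By Lemma 1, consider a span algorithm. After Gram-Schmidt orthogonalization, all its submitted vectors $c\in\mathbb R^m$ are mutually orthogonal with norm zero or one. The same holds for its vectors $u\in\mathbb R^N$.

Process the submissions one at a time. Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the earlier $c$'s and $u$'s. Each response is an affine function of $Z$, chosen on the basis of earlier responses. Induction by Gaussian conditioning, as in [10], shows that, given $\Xi$ and the history, $\Pi_1Z\Pi_2$ has the law it would have if $Z$ were freshly drawn.

The response to a new $c$ is therefore the known vector $(I-\Pi_2)S^Tc$ plus a vector distributed as $\Pi_2(\Xi^Tc+z)$. The response to a new $u$ is the known vector $(I-\Pi_1)Su$ plus a vector distributed as $\Pi_1(\Xi u+z')$. Here $z$ and $z'$ are fresh standard Gaussian vectors. The second response lies in the span of $\Xi u+z'$ and the earlier $c$'s.

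We may thus give the algorithm the responses

$$\Xi^Tc+z\qquad\text{and}\qquad\Xi u+z' \tag{7}$$

instead. Let $V_t$ be spanned by the columns of $G_1,\dots,G_t$ and the vectors $\Xi u+z'$ from passes before $t$. The $c$'s of pass $t$ lie in $V_t$, and the output lies in $V_{T+1}$. Define

$$\ell(V)=\max\{c_i^2:\ c\in V,\ |c|=1,\ 1\le i\le m\}.$$

It suffices to prove that $\ell(V_{T+1})\le m^{\delta-1}$ with probability $1-o(1)$.

*Step 2: Each response is a polynomial plus a small error.* Fix a vector $u$ submitted in pass $t$, and put $K=kt$. Let $a_i\in\mathbb R^K$ collect the $i$th entries of the $c$'s submitted so far. Let $z_n\in\mathbb R^K$ collect the $n$th entries of their noise vectors in (7). Orthogonality gives $|a_i|^2\le\ell(V_t)$. Define

$$e^{\lambda a^Tz-\lambda^2|a|^2/2}=\sum_{j\ge0}H_j(z;a)\frac{\lambda^j}{j!},\qquad \Psi(z;a)=\sum_{j=1}^p\frac{\gamma_{j+1}}{j!}H_j(z;a).$$

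Since $H_j$ is homogeneous of degree $j$ in $a$, the polynomial $\Psi$ has degree at most $D$ in $a$. Write

$$(\Xi u)_i=\Phi(a_i)+e_i, \tag{8}$$

where

$$\Phi(a)=\sum_nu_n\Psi(z_n;a),\qquad e_i=\sum_nu_n\big[\Xi_{in}-\Psi(z_n;a_i)\big].$$

The polynomial $\Phi$ is random, but it is the same for every $i$.

Put $\zeta_n=\Xi_{in}a_i+z_n$ and $\varepsilon=m^{-\alpha/(2p+2)}$. Let $\mathcal A_i$ be the event that $|a_i^T\zeta_n|+|a_i|\le\varepsilon$ for all $n$. We claim that, for a large constant $B\ge1$,

$$\Pr\{\mathcal A_i\text{ and }|e_i|>B\sqrt{KL}\}\le m^{-3}. \tag{9}$$

Write $a=a_i$, and let $\xi=(\xi_n)$ be row $i$ of $\Xi$. Condition on the seed, the $G_j$, the other rows of $\Xi$, and all entries of the vectors $z'$ except their $i$th ones. The run up to the choice of $u$ is then determined by two sets of observations. These are the $\zeta_n$, and the numbers $\rho_l=(u^{(l)})^T\xi+z'_{l,i}$ belonging to the fewer than $K$ vectors $u^{(l)}$ of earlier passes.

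Consider a modified experiment in which each $\rho_l$ is replaced by an independent standard Cauchy variable. Since $|(u^{(l)})^T\xi|\le b\sqrt N$, the density of the original law of $(\xi,\zeta,\rho)$ relative to the modified law is

$$\prod_l\sqrt{\pi/2}\,(1+\rho_l^2)\,e^{-(\rho_l-(u^{(l)})^T\xi)^2/2}\le(CN)^K. \tag{10}$$

In the modified experiment, the observations determine $a$, $u$ and $\mathcal A_i$. Their likelihood, as a function of $\xi$, is proportional to $\prod_ne^{-|\zeta_n-\xi_na|^2/2}$. Given the observations, the $\xi_n$ are thus independent, with laws proportional to $\omega_n(\lambda)\mu(d\lambda)$, where

$$\omega_n(\lambda)=e^{\lambda a^T\zeta_n-\lambda^2|a|^2/2}.$$

Expanding $\omega_n(\lambda+v)$ in $v$ gives $\omega_n^{(j)}(\lambda)=H_j(\zeta_n-\lambda a;a)\,\omega_n(\lambda)$. The conditional mean of $\xi_n-\Psi(\zeta_n-\xi_na;a)$ is therefore

$$\frac{\int\big[\lambda\omega_n(\lambda)-\sum_{j=1}^p\frac{\gamma_{j+1}}{j!}\omega_n^{(j)}(\lambda)\big]\mu(d\lambda)}{\int\omega_n(\lambda)\mu(d\lambda)}. \tag{11}$$

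The numerator is the remainder in the classical cumulant expansion (see [15]). By the moment-cumulant recursion, it vanishes when $\omega_n$ is replaced by any polynomial of degree at most $p$.

On $\mathcal A_i$, for $|\lambda|\le b$ and $j\le p+1$, we have $1/C\le\omega_n(\lambda)\le C$ and $|H_j(\zeta_n-\lambda a;a)|\le C\varepsilon^j$. Taylor's theorem then bounds the magnitude of (11) by $C\varepsilon^{p+1}\le C/\sqrt N$.

Hence, on $\mathcal A_i$, the error $e_i$ is conditionally a sum of independent terms bounded by $C|u_n|$, and its mean is at most $C$ in magnitude. By Hoeffding's inequality, the event in (9) has probability at most $2e^{-B^2KL/C}$ in the modified experiment when $B$ is large. Multiplying by (10) proves (9).

Enlarging $B$ if necessary, the following two statements hold together with probability $1-o(1)$.

- (i) Every entry of the $z$'s, the $z'$'s and $G_1,\dots,G_{T+1}$ is at most $B\sqrt L$ in magnitude.
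- (ii) None of the $mkT$ events in (9) occurs.

If (i) holds and $\ell(V_t)\le m^{\delta-1}$, then

$$|a_i^T\zeta_n|+|a_i|\le C|a_i|\sqrt{KL}\le Cm^{\delta-1/2}\sqrt L\le\varepsilon.$$

So, under (i) and (ii),

$$\ell(V_t)\le m^{\delta-1}\ \Longrightarrow\ |e_i|\le B\sqrt{ktL}\ \text{ for all }i\text{ and all }u\text{ of pass }t. \tag{12}$$

*Step 3: Polynomials of low degree do not isolate a source.* Let $e_{t,i}\in\mathbb R^k$ collect the errors $e_i$ of pass $t$, with any entry exceeding $B\sqrt{ktL}$ in magnitude replaced by zero. Let $z'_{t,i}\in\mathbb R^k$ collect the corresponding noise entries. Put

$$v_{t,i}=\big(e_{t,i}+z'_{t,i},\ \text{row }i\text{ of }G_{t+1}\big)\in\mathbb R^{2k}.$$

For $t=0$, use $e_{0,i}=0$ and auxiliary Gaussian vectors $z'_{0,i}$, which we include in (i).

Each $v_{t,i}$ is a shift of norm at most $R_t=Bk\sqrt{(t+1)L}$ plus a standard Gaussian vector. These $m$ Gaussian vectors are independent of each other, and jointly independent of the shifts of stage $t$ and all earlier stages. Under (i), $|v_{t,i}|\le3R_t$.

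Let $\mathcal P_t$ be the space of polynomials in $t+1$ blocks of $2k$ variables that have degree at most $d_j=D^{t-j}$ in block $j$, for $0\le j\le t$. Put $v_i=(v_{0,i},\dots,v_{t,i})$ and

$$W_t=\{(q(v_i))_{i\le m}:\ q\in\mathcal P_t\}.$$

We claim that, with probability $1-o(1)$,

$$\ell(W_t)\le m^{\delta-1}\quad\text{for all }t\le T. \tag{13}$$

Give $\mathcal P_t$ the supremum norm on the product of the balls of radii $3R_0,\dots,3R_t$. Fix $q$ of norm one, with $|q|$ attaining its maximum at $v^*$. For each $i$, replace the blocks of $v^*$ by those of $v_i$, in the order $j=0,\dots,t$.

At stage $j$, condition on the past and on the current shifts. We then have a polynomial $\tilde q$ of degree at most $d_j$ in a fresh Gaussian vector $g\in\mathbb R^{2k}$. The value before replacement is $\tilde q(h)$ for some $h$ with $|h|\le4R_j$. Lemma 2 with $r_j=\delta/(128B^2k^2(j+1)^3)$ gives

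$$\tilde q(h)^2\le\tfrac12M_j\,E\{\tilde q(g)^2\},\qquad M_j=4r_j^{-d_j}m^{\delta/(8(j+1)^2)}.$$

Gaussian hypercontractivity [14] gives $E\{\tilde q^4\}\le9^{d_j}(E\{\tilde q^2\})^2$. By the Paley-Zygmund inequality, $\tilde q(g)^2\ge\tilde q(h)^2/M_j$ with probability at least $\pi_j=9^{-d_j}/4$. These events are conditionally independent over $i$.

The number of indices $i$ with $q(v_i)^2\ge\prod_jM_j^{-1}$ therefore stochastically dominates a binomial variable with parameters $m$ and $\prod_j\pi_j$. For small $\epsilon_0$,

$$\prod_j\frac{M_j}{\pi_j}\le m^{\delta/4}e^{C\Lambda_T}\le m^{\delta/2}.$$

The Chernoff bound now shows that, except with probability $e^{-\sqrt m/8}$,

$$\sum_iq(v_i)^2\ge\tfrac12m^{1-\delta/2}. \tag{14}$$

For small $\epsilon_0$ we also have $\dim\mathcal P_t\le\prod_j(2k+1)^{d_j}\le e^{2\Lambda_T}\le m^{1/4}$. The unit sphere of $\mathcal P_t$ thus has a $(1/m)$-net with at most $(3m)^{m^{1/4}}$ elements. With probability $1-o(1)$, (14) holds on these nets for all $t\le T$.

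Under (i), moving from $q$ to a nearest net point changes the norm of $(q(v_i))_i$ by at most $m^{-1/2}$. Every $q$ of norm one then satisfies $\sum_iq(v_i)^2\ge m^{1-\delta}$ and $\max_iq(v_i)^2\le1$. This proves (13).

*Step 4: Induction.* Assume (i), (ii) and (13). We have $V_1\subseteq W_0$. Suppose that $V_t\subseteq W_{t-1}$. By (13) and (12), no error of pass $t$ was replaced by zero. By (8), each response $\Xi u+z'$ of that pass has $i$th entry equal to $\Phi(a_i)$ plus a fixed coordinate of $v_{t,i}$.

The coordinates of $a_i$ are given by polynomials in $\mathcal P_{t-1}$, and $\deg\Phi\le D$. The response therefore lies in $W_t$. So do the columns of $G_{t+1}$ and all of $W_{t-1}$, whence $V_{t+1}\subseteq W_t$. Taking $t=T$ completes the proof. ∎

*Implications:*

1. If $D\ge2$, then $\Lambda_T\le4D^T\log(2k)$. Improving on a random guess by any power of $m$ requires
$$T\ge\log_D\log m-\log_D\log(2k)-C. \tag{15}$$

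2. If $D=1$ and $k$ is at most polylogarithmic in $m$, at least $L/(C\log L)$ passes are needed. This applies to all symmetric sources of the form (1) when $\alpha<3$.

3. No choice of nonlinearity avoids the bound. Cumulants of order above $\alpha+1$ enter only through the remainder (11), which $N$ snapshots cannot resolve.

## 4. THE AVERAGE INTER-CHANNEL INTERFERENCE FOR MANY SOURCES

Let $g\in\mathbb R^m$ be standard Gaussian, and let $I_d$ be the ICI of the vector with entries $|g_i|^d$. It is decreasing in $d$. With infinite data, equal nonzero kurtoses and a uniform initial direction, kurtosis-based FastICA has $ICI_t=I_{3^t}$.

**Theorem 2:** *If $d/L\to\theta\in(1,\infty)$, then $E\{I_d\}\to1/(\theta-1)$.*

*Proof:* Let $f$ and $F$ be the density and distribution function of $|g_1|$. Put $y=\max_i|g_i|$ and $\Gamma(y)=(m-1)(1-F(y))/F(y)$. Since $F(y)$ is the maximum of $m$ uniform variables, $E\{\Gamma\}=1$ and $E\{\Gamma^2\}=2(m-1)/(m-2)$.

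Given $y$, the other magnitudes are independent with density $f/F(y)$ on $[0,y]$. For any $q$ with $q^2$ even, the conditional mean of $\sum_iq(g_i)^2/q(y)^2-1$ is therefore

$$J(y)=\Gamma(y)\,\frac{f(y)}{1-F(y)}\int_0^y\frac{q(x)^2}{q(y)^2}\,e^{(y^2-x^2)/2}\,dx. \tag{16}$$

The Mills ratio inequalities give $y\le f(y)/(1-F(y))\le y+1/y$.

Take $q(x)=|x|^d$ and substitute $x=ye^{-v}$. The integral becomes

$$y\int_0^\infty\exp\Big(-(2d+1)v+y^2\,\frac{1-e^{-2v}}2\Big)dv.$$

Put $y_0=\sqrt{(1+\theta)L}$. Since $v-v^2\le(1-e^{-2v})/2\le v$, this expression is at most $y/(2d+1-y^2)$ for $y\le y_0$. It is asymptotic to that bound when $y^2/L\to2$.

Thus $J\le C\Gamma$ on $\{y\le y_0\}$. Also, $J/\Gamma\to1/(\theta-1)$ in probability, because $y^2/L\to2$ in probability. For $y>y_0$, splitting the integral at $y_0$ gives $J(y)\le J(y_0)+\Gamma(y_0)\to0$. The moments of $\Gamma$ now give the limit. ∎

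*Implications:* When $3^t$ is a constant multiple of $\log m$ greater than one,

$$E\{ICI_t\}\sim\frac{\log m}{3^t-\log m}. \tag{17}$$

The (1/3)rd Rule therefore takes effect after a delay of $\log_3\log m$ iterations. Before that point the average ICI diverges with $m$, by monotonicity. The transition is an instance of freezing in the random energy model [16].

For finite data, split the snapshots into $\lfloor L\rfloor$ equal blocks, discarding any remainder, and choose $w_0$ uniformly on the sphere. Let $w_{t+1}$ be the normalized sample cumulant of $x$ with $D$ copies of $y=w_t^Tx$, computed on block $t+1$. This is the cumulant iteration of [4]. The sample cumulant is a combination of the $x(n)$ with weights depending only on the $y_n$, so each step is a pass of width one. When $D=3$, the kurtosis-based update (3), averaged over the block, may be used instead.

**Theorem 3:** *Suppose $2\le D<\alpha$. For every sufficiently large fixed integer $j$, this iteration with $T=\lceil\log_DL\rceil+j$ satisfies*

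$$\limsup E\{\min(ICI_T,1)\}\le\frac1{D^j-1}. \tag{18}$$

*Proof:* Choose $\tau>0$ and $\beta$ with $D+2\tau<\beta<\alpha$. In source coordinates, entry $i$ of the unnormalized update has population value $\kappa_{D+1}c_{t,i}^D$. It is a fixed polynomial in $c_{t,i}$ and the block averages of $y^r$ and $s_iy^r$, for $r\le D$.

Given $c_t$, these are averages of independent terms. Their moments of each order are bounded uniformly, since $y$ is uniformly sub-Gaussian. By the Marcinkiewicz-Zygmund and Markov inequalities, with probability $1-o(1)$ every entry of every update is within $m^{-\beta/2}$ of its population value.

Write $c_0=g/|g|$, and relabel the sources so that $|g_1|$ is largest. Define

$$b_t=c_t/c_{t,1},\qquad\bar b_{t,i}=(g_i/g_1)^{D^t},\qquad h_t=b_t-\bar b_t.$$

With powers taken entrywise, $b_{t+1}=(b_t^D+\eta)/(1+\eta_1)$, where $\|\eta\|_\infty\le Cm^{-\beta/2}|b_t|^D$. As long as $\|h_t\|_\infty\le1$, we have $|b_t|\le2\sqrt m$, and so

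$$\|b_{t+1}-b_t^D\|_\infty\le m^{-1/2-\tau}|b_t|\le2m^{-\tau}. \tag{19}$$

Hence $\|h_{t+1}\|_\infty\le C\|h_t\|_\infty+2m^{-\tau}$. Since $h_0=0$ and $T=O(\log L)$, induction gives $\|h_t\|_\infty\le m^{-\tau/2}$ for all $t\le T$.

Because $D\ge2$, we have $|b_{t,i}^D-\bar b_{t,i}^D|\le C|h_{t,i}|(|\bar b_{t,i}|+|h_{t,i}|)$. Combining this with (19) yields

$$|h_{t+1}|\le Cm^{-\tau/2}\big(|\bar b_t|+|h_t|\big).$$

For $t\ge t_0=\lceil\log_DL\rceil+1$, Theorem 2 shows that $|\bar b_t|^2=1+I_{D^t}$ is bounded in probability. Also $|h_{t_0}|\le\sqrt m$. If $j>1+1/\tau$, then $|h_T|\to0$ in probability, and hence $ICI_T-I_{D^T}\to0$ in probability. As $D^T\ge D^jL$, Theorem 2 gives (18). ∎

Together with (15), this determines the optimal number of passes.

*Corollary 3.1:* *Suppose $2\le D<\alpha$, and fix $k\geq1$ and $0<\epsilon<1$. The least number of passes of width $k$ with which any algorithm attains $E\{\min(ICI,1)\}\le\epsilon$ is*

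$$\log_D\log m+O(1). \tag{20}$$

*Implications:* Noisy binary and uniform sources are symmetric, with $\kappa_4\neq0$ and $\kappa_6\ne0$. For them the results read as follows.

| Record length $m^\alpha$ | Minimum number of passes | Attained by |
|---|---|---|
| $1\le\alpha<3$ | at least $\log m/(C\log\log m)$ | no upper bound claimed |
| $3<\alpha<5$ | $\log_3\log m+O(1)$ | kurtosis-based FastICA |
| $5<\alpha<7$ | $\log_5\log m+O(1)$ | the sixth-cumulant iteration |

## 5. THE EXACT THRESHOLD FOR THE KURTOSIS CONTRAST

Since $\log\log m$ grows slowly, the constant in (20) matters. We can determine its counterpart in the infinite-data setting of [2].

In this section the sources are any independent zero-mean, unit-variance variables with a common kurtosis $\kappa_4\ne0$. No noise is assumed. A pass of width $k$ returns, for each of $k$ submitted vectors $w$,

$$E\{x(w^Tx)^3\}-3|w|^2w=\kappa_4A(A^Tw)^3, \tag{21}$$

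where the cube is entrywise. Lemma 1 holds for these responses with the same proof.

**Theorem 4:** *(a) Fix $k$ and $0<\theta<1/2$. There is $\eta>0$ such that every algorithm with $3^T\le\theta L$ has $ICI\ge m^\eta/4-1$ with probability $1-o(1)$.*

*(b) For each $\theta>1/2$, there is an algorithm of fixed width for which $ICI\to0$ in probability whenever $3^T\ge\theta L$.*

*Proof of (a):* By Lemma 1, we may take $c_i=q(g_i)$. Here the $g_i$ are independent standard Gaussian vectors of dimension $K=k(T+1)=o(L)$, and $q$ is a random polynomial of degree at most $d=3^T$. We bound all such polynomials at once, using the least-squares stability method of [17].

The function $\chi(r)=\theta\log(1/r)+2r/(1+r)$ satisfies $\chi(1)=1$ and $\chi'(1)=1/2-\theta>0$. Fix $r<1$ with $\chi=\chi(r)<1$. Put

$$\eta=\frac{1-\chi}2,\qquad\mathcal B=\{x:|x|^2\le2(1+\eta)L\}.$$

By (5), $|\psi|^2\le m^{1-\eta}$ on $\mathcal B$ for large $m$. For fixed $0\le\lambda<1/2$, the chi-square moment generating function gives

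$$E\{e^{\lambda|g_1|^2};\,g_1\notin\mathcal B\}\le m^{-(1-2\lambda)(1+\eta)+o(1)}.$$

Taking $\lambda=0$ shows that all the $g_i$ lie in $\mathcal B$ with probability $1-o(1)$. Taking $\lambda=r/(1+r)$ shows that

$$E\{|\psi(g_1)|^2;\,g_1\notin\mathcal B\}\le m^{\chi-1+o(1)}\to0.$$

The matrices $\psi(g_i)\psi(g_i)^T1\{g_i\in\mathcal B\}$ thus have mean at least $I/2$ and norm at most $m^{1-\eta}$. Their dimension is $E\{|\psi(g_1)|^2\}\le m$.

We use the matrix Chernoff bound [18]. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $R$, and their expected sum is at least $\nu I$. Then their sum is at least $\nu I/2$, except with probability $ne^{-\nu/(8R)}$.

Consequently, with probability $1-o(1)$, all polynomials $q=\mathbf q^T\psi$ satisfy

$$\sum_iq(g_i)^2\ge\frac m4|\mathbf q|^2,\qquad\max_iq(g_i)^2\le m^{1-\eta}|\mathbf q|^2.$$

This proves (a). ∎

*Proof of (b):* Choose a power $M$ of three with $\sqrt M\ge4\theta/(2\theta-1)$. Put $\nu=3^T/M$, $a=(2L-\sqrt L)^{1/2}$ and $a_l=a\sqrt{l/M}$. With $\mathcal T_\nu$ the Chebyshev polynomial of degree $\nu$, define the odd polynomial

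$$q(x)=\prod_{l=1}^M\mathcal T_\nu(x/a_l). \tag{22}$$

Start from a standard Gaussian $w_0$, and let $g=A^Tw_0$. The response (21) provides entrywise cubes in source coordinates. Iterating $\mathcal T_3(x)=4x^3-3x$ therefore produces all $M$ factors in $\log_3\nu$ passes. The identity

$$24x_1x_2x_3=\sum_{e,e'=\pm1}ee'(x_1+ex_2+e'x_3)^3$$

multiplies them in $\log_3M$ further passes. So $T$ passes of width at most $2M$ give $c_i\propto q(g_i)$.

Let $y=\max_i|g_i|$. With probability $1-o(1)$ we have $2L-\sqrt L/2\le y^2\le2L$, and then $y-a\ge1/6$. Recall that $|\mathcal T_\nu|\le1$ on $[0,1]$ and $\mathcal T_\nu(x)=\cosh(\nu\operatorname{arccosh}x)$ for $x\ge1$. For $0\le x\le y$, it follows that

$$\frac{q(x)^2}{q(y)^2}\,e^{(y^2-x^2)/2}\le4^M\exp\Big(-\int_x^y(Q(v)-v)\,dv\Big),$$

where

$$Q(v)=2\nu\sum_{l:\,a_l<v}(v^2-a_l^2)^{-1/2}.$$

For $v\le a$, the $a_l^2$ have spacing $a^2/M$, and comparison with an integral gives

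$$Q(v)\ge\frac{4\nu M}{a^2}\Big(v-\frac a{\sqrt M}\Big)_+\ge2\theta\Big(v-\frac a{\sqrt M}\Big).$$

Thus, for $0\le x\le a$,

$$\int_x^a(Q(v)-v)\,dv\ge(a-x)\,a\Big[\frac{2\theta-1}2-\frac{2\theta}{\sqrt M}\Big]\ge0.$$

For $a<v\le y$, the term $l=M$ alone gives $Q(v)-v\ge L^{3/4}/(2M)$ for large $m$. The integral in (16) is therefore at most

$$4^M\big[2ML^{-3/4}+a\,e^{-L^{3/4}/(12M)}\big].$$

Hence $J(y)\le C\,\Gamma(y)L^{-1/4}$, which tends to zero in probability. Since $E\{ICI\mid y\}\le J(y)$, part (b) follows. ∎

*Corollary 4.1:* *Suppose some algorithm of fixed width, using the responses (21), attains bounded ICI in $T=T(m)$ passes with probability bounded away from zero. Then, for each fixed $j\ge1$, uniformly initialized kurtosis-based FastICA satisfies*

$$\limsup E\{ICI_{T+j}\}\le\frac2{3^j-2}. \tag{23}$$

*Proof:* Theorem 4(a) forces $\liminf3^T/L\ge1/2$. Apply Theorem 2 and the monotonicity of $I_d$, with $\theta$ increasing to $3^j/2$. ∎

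*Implications:* The best algorithm reaches its threshold only $\log_32\approx0.63$ of an iteration before FastICA does. One iteration after any competitor has found a source, the limiting average ICI of FastICA is at most $2$. After five iterations it is below $-20$ dB.

Part (a) covers every vector in the span of the submissions and responses. It therefore remains true if exact line searches, or searches over that whole span, are supplied free of charge.

## 6. CONCLUSIONS

We have determined, up to an additive constant, how many matrix-vector passes are needed to extract one source from a large mixture when $2\le D<\alpha$. The record length determines which cumulants are usable, and the fixed-point iteration built on the highest usable one is optimal. For the kurtosis contrast with infinite data, FastICA is within one iteration of the optimal threshold.

These results are asymptotic in $m$ and assume exact prewhitening. The proof of Theorem 1 uses the Gaussian component in (1), and Theorem 3 uses a fresh block of data at each iteration. Noiseless finite records, the upper bound at the boundary $\alpha=D$, and algorithms that update all $m$ units at once are not covered.
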